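\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uid}{\mathcal{U}_{\mathsf{id}}}
\newcommand{\Uh}{\widehat{\mathcal{U}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Th}{\widehat{\mathcal{T}}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\ac}{\alpha_{\mathsf{c}}}
\newcommand{\cg}{\bar{c}_{\hat{g}}}
\newcommand{\dmax}{\diamond_{\mathsf{max}}}
\newcommand{\fmin}{f_{\mathsf{min}}}
\newcommand{\ek}{\varepsilon_{\mathsf{k}}}
\newcommand{\er}{\varepsilon_{\mathsf{r}}}
\newcommand{\es}{\varepsilon_{\mathsf{s}}}

\title{A Short Proof of the Guardian Theorem for\\
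Offline Guarded Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment policy learned offline can be trusted only where the data support it.
The $\mathsf{OGSRL}$ framework of Yan et al.\ enforces this with a guardian, a polynomial sublevel set fitted by log-determinant minimization.
Their main theorem says that, for a suitable degree, the guardian lies inside the in-distribution region with high probability.
We prove it by comparing the optimal Gram matrix with one explicit rank-one matrix.
The proof takes a few lines and uses no approximation theorem, population problem or concentration inequality.
Under their density assumption as written, it gives failure probability zero and an explicit degree that does not depend on the sample size.
We then derive their value-error and safety bounds, after stating the conditions on the density estimator and the out-of-distribution budget that these bounds use.
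Two counterexamples mark the limits of the theory.
Containment is false if the density is H\"older continuous only on its support, and near-optimality is false against policies that the data do not cover.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) suits medical treatment because it requires no experiments on patients.
Its weak point is that a model fitted to past records says little about out-of-distribution (OOD) states and actions.
Model-based methods respond by penalizing uncertain transitions~\cite{MOPO} or by halting rollouts that enter an unknown region~\cite{MOReL}.
Yan et al.~\cite{Yan} instead learn a set of state-action pairs, the \emph{guardian}, and limit the discounted time that a policy spends outside it.
They call the method Offline Guarded Safe Reinforcement Learning ($\mathsf{OGSRL}$).

Every guarantee in~\cite{Yan} rests on its Theorem~1, which says that the guardian is contained in the support of the data with high probability.
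We therefore treat this as the main theorem.
The argument in~\cite{Yan}, the only one we know, has three stages.
It approximates a signed distance function by polynomials, studies a chance-constrained population problem as the degree tends to infinity, and returns to the sample by Hoeffding's inequality.
The last stage passes without justification from an inequality between determinants to an inclusion between sets.
It also ends with the exponent $2N(\ac-\alpha)^2$, although the theorem states $2N^2(\ac-\alpha)$.

\textbf{Contributions.\space}
Our theorems are numbered as their counterparts in~\cite{Yan}.
(1)~We prove Theorem~1 with the stated exponent and no added hypothesis.
The whole proof is Appendix~\ref{app:guardian}, and its tools are one derivative and the Cauchy--Schwarz inequality.
(2)~We give self-contained proofs of the value-error bound and the safety guarantee, with the same error terms as in~\cite{Yan}.
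These use Assumption~\ref{as:kernel} and the budget condition~\eqref{eq:budget}, which the original statements do not list.
(3)~We show that Theorem~1 fails under a weaker reading of the density assumption, and that the near-optimality claim of Theorem~3 is false as printed.
We prove that claim against the policies admitted by the guarded problem.

\section{Problem Statement}

\noindent\textbf{Constrained decision process.\space}
States lie in $\St\subseteq\R^n$ and actions in $\Ac\subseteq\R^m$.
Write $x=(s,a)\in\U:=\St\times\Ac$ and $p:=n+m$.
The process has transition density $\T(\cdot\mid x)$, initial density $\rho_0$ and discount factor $\gamma\in(0,1)$.
The symbol $\diamond$ stands for the reward $r$ or a safety cost $c_j$, $j\in[\ell]$.
These functions are known and take values in $[0,\dmax]$.
For a policy $\pi$, let $V^\pi_{\diamond,\T}:=\E\sum_{t\ge0}\gamma^t\diamond(x_t)$, where $s_0\sim\rho_0$.
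The ideal problem is
\begin{equation}\label{eq:ESRL}\tag{$\mathsf{ESRL}$}
\max_\pi\ V^\pi_{r,\T}\quad\mathsf{s.t.}\quad V^\pi_{c_j,\T}\le\bar c_j,\quad j\in[\ell].
\end{equation}

\noindent\textbf{Offline data.\space}
We observe $N$ independent transitions $(x_i,s_i^+)$ with density $f(s,x)=\T(s\mid x)f_X(x)$.
They come from the in-distribution set $\Uid\subseteq\U$, so $x_i\in\Uid$ and $f_X=0$ outside $\Uid$.
The following is Assumption~1 of~\cite{Yan}.

\begin{assumption}\label{as:density}
The densities $f$ and $f_X$ are H\"older continuous on their domains $\St\times\U$ and $\U$, with exponent $\zeta\in(0,1]$ and constant $C_\zeta>0$.
Both decay exponentially, and $f_X\ge\fmin>0$ on $\Uid$.
\end{assumption}

In particular both densities are bounded.
The decay and the lower bound together imply that $\Uid$ has finite diameter, which we denote by $R$.

\noindent\textbf{Goal.\space}
We want to show that the learned guardian lies inside $\Uid$, and to deduce guarantees for the policies that respect it.

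\section{Method}

\subsection{Containment of the Guardian Classifier}

Let $\ev(x)\in\R^D$ list the monomials of degree at most $d$, so that $D\le(d+1)^p$.
For a positive semidefinite matrix $P$, put $q_P(x):=\ev(x)^\top P\,\ev(x)$.
Given $\ac\in(0,1)$, the guardian is learned by solving
\begin{equation}\label{eq:GCL}\tag{$\mathsf{GCL}$}
\min_{P\succ0}\ \log\det P^{-1}\quad\mathsf{s.t.}\quad
\#\{i:q_P(x_i)>1\}\le\ac N.
\end{equation}
A solution $P$ defines the guardian $\Uh:=\{x\in\U:q_P(x)\le1\}$ and the classifier $\hat g(x):=\mathbb I\{x\notin\Uh\}$.
As in~\cite{Yan}, statements about $\Uh$ presuppose that a solution exists.\footnote{Almost surely, one exists if and only if $\lceil(1-\ac)N\rceil\ge D$.
Any $D$ of the vectors $\ev(x_i)$ almost surely form a basis.
When the inequality holds, the semidefinite matrices satisfying the constraint therefore form a compact set, and this set contains a small multiple of the identity.
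When it fails, the determinant is unbounded.}

\begin{theorem}\label{th:guardian}
Under Assumption~\ref{as:density}, put $\rho_*:=(\fmin/C_\zeta)^{1/\zeta}$ and take any $d\ge2$ large enough that
\begin{equation}\label{eq:degree}
\frac{p\log(d+1)}{d-1}<\Big(\frac{\rho_*}{\rho_*+R}\Big)^2 .
\end{equation}
Then, for every $N$ and $\ac$, every solution of Problem~\ref{eq:GCL} satisfies $\Uh\subseteq\Uid$.
In particular, for $0<\alpha<\ac$,
\[
\Pr\big(\Uh\not\subseteq\Uid\big)=0\le\exp\big(-2N^2(\ac-\alpha)\big).
\]
\end{theorem}

Appendix~\ref{app:guardian} contains the proof.
If a point is far from the data, some polynomial is large there and small on the data.
If the guardian accepted that point, mixing the square of this polynomial into $q_P$ would increase the determinant and keep every accepted sample.

\noindent\textbf{Connections to optimal design and Christoffel functions.\space}
Both ingredients are classical.
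The rank-one variation is the optimality condition behind John's ellipsoid~\cite{John} and the Kiefer--Wolfowitz theorem~\cite{KW}.
De Castro et al.~\cite{DeCastro} treat its polynomial form and identify the optimal enclosing set as a sublevel set of a Christoffel--Darboux polynomial.
The closest earlier result is due to Lasserre and Pauwels~\cite{LP}, who confine such sublevel sets near the support of a measure using the needle polynomials of Kro\'o and Lubinsky~\cite{KL}; see~\cite{Vu} for finite-sample rates.
We use the simpler Landau kernel as the needle.
Our observation is that the variation respects the nonconvex constraint of Problem~\ref{eq:GCL}, so the needle can be applied directly to the sample problem, without duality.

\noindent\textbf{Practical significance.\space}
The proof shows how strong Assumption~\ref{as:density} is.
It separates $\Uid$ from $\U\setminus\Uid$ by a distance of at least $\rho_*$.
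This allows, for example, disjoint dose ranges of which only some were used, but for connected $\U$ it forces $\Uid=\U$.
The H\"older inequality in~\cite{Yan} carries no restriction to $\Uid$.
One might wish to add that restriction, but the theorem then becomes false (Proposition~\ref{pr:support}).
What survives without any density assumption is Lemma~\ref{le:local}: for large $d$, the guardian lies within distance $O(R\sqrt{p\log d/d})$ of the sample.

\subsection{Model-based Rollouts with the Guardian}

\noindent\textbf{Estimated dynamics.\space}
Write $K$ for a kernel on $\R^n$ or $\R^p$, and $K_h$ for its rescaling to bandwidth $h\in(0,1]$ with unit integral.
The kernel density estimates (KDE) used in~\cite{Yan} are
\[
\hat f(s,x):=\frac1N\sum_iK_h(s-s_i^+)K_h(x-x_i),\qquad
\hat f_X(x):=\frac1N\sum_iK_h(x-x_i),
\]
and $\Th(s\mid x):=\hat f(s,x)/\hat f_X(x)$.
Where the denominator vanishes, $\Th(\cdot\mid x)$ may be any density.
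A model rollout can leave $\St$.
There $\hat g=1$, and we extend $\pi$ and $\diamond\in[0,\dmax]$ arbitrarily.

\begin{assumption}\label{as:kernel}
(i) Each kernel is a bounded probability density with finite second moment, and is a nonincreasing function of the Euclidean norm.
(ii) $K_h*f_X\ge\kappa$ on $\Uid$, for a constant $\kappa>0$ independent of $h$.
\end{assumption}

Part~(i) collects kernel conditions from~\cite{Yan} and from the KDE theorem~\cite{Jiang} invoked there.
Part~(ii) holds whenever $\Uid$ is a finite union of convex bodies.
The proof in~\cite{Yan} relies on more, namely that $\hat f_X$ has bias $O(h^\zeta)$ throughout $\Uid$, which gives $\kappa=\fmin/2$ for small $h$.

\noindent\textbf{Guarded problem.\space}
Given an OOD budget $\cg$, the policy is learned from
\begin{equation}\label{eq:GSRL}\tag{$\mathsf{GSRL}$}
\max_\pi\ V^\pi_{r,\Th}\quad\mathsf{s.t.}\quad
V^\pi_{\hat g,\Th}\le\cg,\qquad V^\pi_{c_j,\Th}\le\bar c_j,\quad j\in[\ell].
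\end{equation}
For the rest of this section, Assumptions~\ref{as:density} and~\ref{as:kernel} hold, $d$ satisfies~\eqref{eq:degree}, $H\ge0$ is an integer and $\delta\in(0,1/2]$.
Put
\[
\eta:=C_{\mathsf{den}}\Bigg(h^\zeta+\sqrt{\frac{\log(1/\delta)}{Nh^{2n+m}}}\Bigg),
\]
where $C_{\mathsf{den}}$ depends only on the dimensions, the kernels and the constants in the two assumptions.

\begin{corollary}\label{co:stay}
With probability at least $1-\delta$ over the data, every feasible policy of Problem~\ref{eq:GSRL} satisfies, under the true dynamics,
\[
\Pr\big(x_t\in\Uid\text{ for all }t\le H\big)\ge1-\gamma^{-H}\cg-H\eta .
\]
\end{corollary}

The proof is in Appendix~\ref{app:value}.
Corollary~1 of~\cite{Yan} has neither the factor $\gamma^{-H}$ nor the term $H\eta$.
Its derivation includes a step that the authors describe as heuristic, and we do not claim that form.

\subsection{Safety and Sub-optimality from Finite Data}

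\noindent\textbf{Error of the estimated values.\space}
The horizon $H$ does not appear in Problem~\ref{eq:GSRL}, so a bound involving $H$ needs a link between $H$ and the budget.
We require
\begin{equation}\label{eq:budget}
\cg\le\frac{\gamma^{H+1}}{1-\gamma}.
\end{equation}
The right side is the OOD cost of a trajectory that stays in the guardian through time $H$ and then leaves for good.
In~\cite{Yan} the budget is a risk level $\beta$, the horizon is bounded, and $\gamma$ is taken sufficiently close to $1$.
Condition~\eqref{eq:budget} holds in that regime.

\begin{theorem}\label{th:value}
Assume~\eqref{eq:budget}.
With probability at least $1-\delta$, simultaneously for all feasible policies $\pi$ of Problem~\ref{eq:GSRL} and all $\diamond$,
\[
\big|V^\pi_{\diamond,\Th}-V^\pi_{\diamond,\T}\big|\le\ek+\varepsilon_H,\qquad
\ek:=\frac{\dmax(\gamma-\gamma^{H+2})}{(1-\gamma)^2}\,\eta,\quad
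\varepsilon_H:=\frac{\gamma^{H+1}(2-\gamma)\dmax}{(1-\gamma)^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:value}.
The error terms are those of~\cite{Yan}, where the confidence is $1-2\beta-4\delta$.

\noindent\textbf{Guarantees for the learned policy.\space}
Let $\pi_{\mathsf{out}}$ be feasible for Problem~\ref{eq:GSRL} with the tightened thresholds $\bar c_j-\bar\varepsilon$.
Suppose that $V^{\pi_{\mathsf{out}}}_{r,\Th}$ is within $\er$ of the optimal value of the untightened problem.

\begin{theorem}\label{th:safe}
Assume~\eqref{eq:budget}, and let $\bar\varepsilon\ge\es+\ek+\varepsilon_H$ with $\es\ge0$.
With probability at least $1-\delta$,
\[
V^{\pi_{\mathsf{out}}}_{c_j,\T}\le\bar c_j-\es
\qquad\text{and}\qquad
V^{\pi}_{r,\T}-V^{\pi_{\mathsf{out}}}_{r,\T}\le\er+2\ek+2\varepsilon_H
\]
for all $j\in[\ell]$ and all feasible policies $\pi$ of Problem~\ref{eq:GSRL}.
In particular, if some optimal policy of Problem~\ref{eq:ESRL} is feasible for Problem~\ref{eq:GSRL}, then $\pi_{\mathsf{out}}$ is $(\er+2\ek+2\varepsilon_H)$-sub-optimal for Problem~\ref{eq:ESRL}.
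\end{theorem}

The proof is in Appendix~\ref{app:value}.
The comparison class agrees with the abstract of~\cite{Yan}, which compares with policies supported by the data.
Theorem~3 of~\cite{Yan} omits the restriction, and Proposition~\ref{pr:cover} shows that it cannot be dropped.

\section{Validation by Counterexamples}

\noindent\textbf{Smoothness on the support alone.\space}
In the first example $\Uid$ is a convex body, and $f_X$ is smooth and bounded below on it.
The probability that containment fails nevertheless tends to one, for every fixed degree.

\begin{proposition}\label{pr:support}
Let $\U=\R^2$, $\Uid=\{(s,a):0\le a\le1,\ 0\le s\le3-e^a\}$, and $f_X(s,a)\propto e^s$ on $\Uid$.
Fix any $d\ge1$ and $\ac\in(0,1)$.
Almost surely, for all large $N$, every solution of Problem~\ref{eq:GCL} has $\Uh\not\subseteq\Uid$.
\end{proposition}

\noindent\textbf{Comparison with uncovered policies.\space}
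In the second example, the only rewarding actions never occur in the data.

\begin{proposition}\label{pr:cover}
There is an instance satisfying Assumptions~\ref{as:density} and~\ref{as:kernel}, \eqref{eq:degree} and~\eqref{eq:budget}, with $\varepsilon_H<0.03$ and $\ek\to0$ as $N\to\infty$, in which Problem~\ref{eq:ESRL} has optimal value $2$.
With probability tending to one, Problem~\ref{eq:GSRL} is feasible and all its feasible policies have $V^\pi_{r,\T}<0.1$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:counter}.
The theorems do not depend on them.

\section{Conclusion}

The guardian of $\mathsf{OGSRL}$ stays near the data for a deterministic reason: otherwise a rank-one variation would improve its objective.
Under the density assumption of~\cite{Yan}, this gives containment for every sample.
Randomness enters the remaining guarantees only through the estimated dynamics.

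\appendix

\section{Proof of Theorem~\ref{th:guardian}}\label{app:guardian}

\begin{lemma}\label{le:local}
Let $d\ge2$ and $R>0$, and let $P$ solve Problem~\ref{eq:GCL} for points $x_1,\dots,x_N$ of diameter at most $R$.
If $q_P(x)\le1$ and $\rho:=\min_i\|x-x_i\|$, then
\[
\lambda:=\Big(\frac{\rho}{\rho+R}\Big)^2\le\frac{p\log(d+1)}{d-1}.
\]
\end{lemma}

\begin{proof}
Put $k:=\lfloor d/2\rfloor$ and define $v\in\R^D$ by
\[
v^\top\ev(y)=\exp(k\lambda)\Big(1-\frac{\|y-x\|^2}{(\rho+R)^2}\Big)^k .
\]
Since $\rho\le\|x_i-x\|\le\rho+R$, we have $0\le v^\top\ev(x_i)\le\exp(k\lambda)(1-\lambda)^k\le1$ for every $i$.
For $t\in[0,1)$, let $P_t:=(1-t)P+t\,vv^\top$.
Then $q_P(x_i)\le1$ implies $q_{P_t}(x_i)\le1$, so $P_t$ is feasible.
By optimality of $P$,
\[
0\ge\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\log\det P_t=v^\top P^{-1}v-D .
\]
The Cauchy--Schwarz inequality now gives
\[
\exp\big((d-1)\lambda\big)\le\exp(2k\lambda)=\big(v^\top\ev(x)\big)^2
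\le\big(v^\top P^{-1}v\big)\,q_P(x)\le D\le(d+1)^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:guardian}]
Let $x\in\U\setminus\Uid$.
For every $i$ we have $\fmin\le f_X(x_i)-f_X(x)\le C_\zeta\|x_i-x\|^\zeta$, so $\min_i\|x-x_i\|\ge\rho_*$.
By~\eqref{eq:degree} and Lemma~\ref{le:local}, $q_P(x)>1$.
\end{proof}

\section{Proofs of Corollary~\ref{co:stay} and Theorems~\ref{th:value} and~\ref{th:safe}}\label{app:value}

We first bound the one-step model error on $\Uid$, and then couple a model trajectory with a true one.
The second step is a form of the simulation lemma~\cite{KS}.
It uses the overlap of the transition laws as in~\cite{Lobel} and a discounted exit time as in~\cite{MOReL}.

Let $B$ be the intersection of $\St$ with a fixed ball that contains the state component of every point of $\Uid$.
For $x\in\Uid$, define
\[
\Delta(x):=\int_B\big(\Th(s\mid x)-\T(s\mid x)\big)_+\,\mathrm ds\in[0,1].
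\]
Errors outside $B$ need no estimate, because the OOD cost already charges for them.

\begin{lemma}\label{le:kde}
Under Assumptions~\ref{as:density} and~\ref{as:kernel}, $\sup_{\Uid}\Delta\le\eta$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Constants $C$ have the same dependencies as $C_{\mathsf{den}}$.
Put $u:=\sqrt{\log(1/\delta)/(Nh^{n+p})}$.
Since $\Delta\le1$, we may assume $u\le1$.
Let $\bar f:=\E\hat f$, $\bar f_X:=\E\hat f_X=K_h*f_X$, and
\[
Z(x):=\int_B|\hat f-\bar f|(s,x)\,\mathrm ds+|\hat f_X-\bar f_X|(x).
\]

\emph{Bias.}
The ratio $\T=f/f_X$ is $\zeta$-H\"older on $\St\times\Uid$, and $\T(s'\mid x')=0$ for $s'\notin\St$.
Hence, for $(s,x)\in\St\times\Uid$,
\begin{align*}
&\bar f(s,x)-\T(s\mid x)\bar f_X(x)\\
&\qquad=\iint K_h(s-s')K_h(x-x')\big[\T(s'\mid x')-\T(s\mid x)\big]f_X(x')\,\mathrm ds'\,\mathrm dx'\le Ch^\zeta .
\end{align*}
It follows that $\hat f_X(\Th-\T)\le|\hat f-\bar f|+\T|\hat f_X-\bar f_X|+Ch^\zeta$.
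Integrating the positive part over $B$ gives $\hat f_X\Delta\le Z+Ch^\zeta$, and so
\begin{equation}\label{eq:ratio}
\kappa\Delta\le\bar f_X\Delta\le\hat f_X\Delta+Z\le2Z+Ch^\zeta\qquad\text{on }\Uid .
\end{equation}

\emph{Discretization.}
Take an $h^2$-net of $\Uid$ with $M\le Ch^{-2p}$ points.
Write the kernel on $\R^p$ as $K(y)=k(\|y\|)$, and set $\omega(y):=k((\|y\|-h)_+)-k(\|y\|+h)$.
For $0<\lambda<k(0)$, the set $\{K>\lambda\}$ is a ball of some radius $r_\lambda$.
Integrating over these levels gives $\int\omega\le Ch\int_0^{k(0)}(1+r_\lambda^p)\,\mathrm d\lambda\le Ch$.
Thus
\[
W(z):=\frac1{Nh^p}\sum_i\omega\Big(\frac{z-x_i}{h}\Big)
\quad\text{satisfies}\quad\E W(z)\le Ch .
\]
If $\|x-z\|\le h^2$, then $|K_h(x-y)-K_h(z-y)|\le h^{-p}\omega((z-y)/h)$ for all $y$.
Therefore
\begin{equation}\label{eq:net}
Z(x)\le Z(z)+2W(z)+2\E W(z).
\end{equation}

\emph{Concentration.}
Let $\xi_1,\dots,\xi_N$ be independent vectors in a separable Banach space, with $\|\xi_i\|\le b$ and $\E\|\xi_i\|^2\le\sigma^2$.
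Let $Y:=\|N^{-1}\sum_i\xi_i-w\|$ for a fixed $w$.
Then, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:bern}
Y\le\E Y+\sigma\sqrt{2t/N}+2bt/N .
\end{equation}
This is Yurinskii's argument~\cite{Yur}.
Deleting $\xi_i$ from the sum changes $NY$ by at most $\|\xi_i\|$.
The Doob martingale of $NY$ therefore has increments bounded by $2b$ and conditional variances at most $\sigma^2$, and Bernstein's inequality for martingales gives~\eqref{eq:bern}.

At a net point $z$, both $Z(z)$ and $W(z)$ have this form with $b,\sigma^2\le Ch^{-p}$.
For $Z(z)$, take $\xi_i=K_h(z-x_i)\,\big(K_h(\cdot-s_i^+),1\big)$ in $L^1(B)\times\R$ with the sum norm.
The variances of $\hat f(s,z)$ and $\hat f_X(z)$ are at most $C/(Nh^{n+p})$, so $\E Z(z)\le Cu$.
Choose $t:=\log(2M/\delta)\le Ch^{-n}\log(1/\delta)$, so that $t/(Nh^p)\le Cu^2$.
A union bound and~\eqref{eq:net} give $\sup_{\Uid}Z\le C(h+u+u^2)\le C(h^\zeta+u)$ with probability at least $1-\delta$.
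Now apply~\eqref{eq:ratio}.
\end{proof}

From here on we work on the event of Lemma~\ref{le:kde}, which does not depend on $\pi$ or $\diamond$.

\begin{proof}[Proof of Corollary~\ref{co:stay}]
Run $\pi$ under $\T$ and $\Th$ from the same initial state, producing pairs $x_t$ and $\hat x_t$.
While the states agree, use the same action and couple the next states maximally.
From a common pair $x\in\Uid$, the probability that the next states differ and the model's next state lies in $B$ is then $\Delta(x)$.

Let $\tau$ be the first time that $\hat s_t\ne s_t$ or $\hat x_t\notin\Uh$.
Recall that $\Uh\subseteq\Uid$ by Theorem~\ref{th:guardian}.
If $\tau=t$ and $\hat x_t\in\Uh$, then $t\ge1$, the states have just separated from a common pair in $\Uid$, and $\hat s_t\in B$.
Hence
\begin{equation}\label{eq:tau}
\Pr(\tau=t)\le\E\,\hat g(\hat x_t)+\eta\,\mathbb I\{t\ge1\}.
\end{equation}
Feasibility gives $\sum_t\gamma^t\,\E\,\hat g(\hat x_t)\le\cg$, so $\Pr(\tau\le H)\le\gamma^{-H}\cg+H\eta$.
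Before time $\tau$, the true trajectory lies in $\Uid$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}]
The two trajectories collect the same values of $\diamond$ before time $\tau$.
Using~\eqref{eq:tau} for $t\le H+1$, and $\gamma^\tau\le\gamma^{H+2}$ otherwise, we obtain
\[
\big|V^\pi_{\diamond,\Th}-V^\pi_{\diamond,\T}\big|
\le\frac{\dmax}{1-\gamma}\,\E\gamma^\tau
\le\frac{\dmax}{1-\gamma}\Big(\eta\,\frac{\gamma-\gamma^{H+2}}{1-\gamma}+\cg+\gamma^{H+2}\Big).
\]
The term containing $\eta$ equals $\ek$.
By~\eqref{eq:budget}, $\cg+\gamma^{H+2}\le\gamma^{H+1}(2-\gamma)/(1-\gamma)$, so the rest is at most $\varepsilon_H$.
\end{proof}

If the model uses an estimate $\hat\diamond\in[0,\dmax]$ with $|\hat\diamond-\diamond|\le\epsilon$ on $\Uh$, the steps before $\tau$ add at most $\epsilon/(1-\gamma)$.
This is the form of the extra term for Gaussian process estimates in~\cite{Yan}.

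\begin{proof}[Proof of Theorem~\ref{th:safe}]
Put $\varepsilon:=\ek+\varepsilon_H$.
Theorem~\ref{th:value} applies to both $\pi_{\mathsf{out}}$ and $\pi$.
It gives $V^{\pi_{\mathsf{out}}}_{c_j,\T}\le\bar c_j-\bar\varepsilon+\varepsilon\le\bar c_j-\es$ and
\[
V^\pi_{r,\T}\le V^\pi_{r,\Th}+\varepsilon
\le V^{\pi_{\mathsf{out}}}_{r,\Th}+\er+\varepsilon
\le V^{\pi_{\mathsf{out}}}_{r,\T}+\er+2\varepsilon.\qedhere
\]
\end{proof}

\section{Proofs of Propositions~\ref{pr:support} and~\ref{pr:cover}}\label{app:counter}

Let $\mu$ be the law with density $f_X$.
For fixed $d$, the sets $\{q_P\le1\}$ form a Vapnik--Chervonenkis class.
Almost surely, their empirical frequencies therefore converge uniformly to their $\mu$-measures~\cite{VC}.
We work on this event.

\begin{proof}[Proof of Proposition~\ref{pr:support}]
Suppose that, for infinitely many $N$, a solution $P_N$ has $G_N:=\{q_{P_N}\le1\}\subseteq\Uid$.
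Feasibility gives $\liminf\mu(G_N)\ge1-\ac>0$.

The matrices $P_N$ are bounded.
Otherwise, along a subsequence, $\|P_N\|\to\infty$ and $P_N/\|P_N\|\to Q\succeq0$ with $Q\ne0$.
Then $q_{P_N}\to\infty$ off the null set $\{q_Q=0\}$, which forces $\mu(G_N)\to0$.
Also $\det P_N$ is bounded away from zero, because a fixed small multiple of the identity is always feasible.
So a subsequence converges to some $P\succ0$.
The polynomial $q_P$ is nonconstant, and hence $\{q_P=1\}$ is null.
The open set $G:=\{q_P<1\}$ thus satisfies $G\subseteq\Uid$ and $\mu(G)\ge1-\ac$.

Since $G$ is open, $q_P(3-e^a,a)\ge1$ for $a\in[0,1]$.
Equality holds for only finitely many $a$, because this function is entire and the functions $a$ and $e^a$ are algebraically independent.
Let $G^t:=G+(t,0)$ for $t>0$.
The section of $G^t\setminus\Uid$ at height $a$ has length at most $t$.
Apart from the finitely many exceptional heights, each section is empty once $t$ is small enough.
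By dominated convergence, $G^t\setminus\Uid$ has area $o(t)$.
Hence $\mu(G^t)=e^t\mu(G)-o(t)>1-\ac$ for some small $t$.
Fix this $t$, and choose $\lambda<1$ so close to $1$ that $\mu(\lambda G^t)>1-\ac$.

We have $\ev(x/\lambda-(t,0))=L\,\ev(x)$ for a matrix $L$ that is triangular when the monomials are ordered by degree.
Its diagonal entry for a monomial of degree $j$ is $\lambda^{-j}$, so $\det L>1$.
The set $\{q_{L^\top PL}\le1\}$ contains $\lambda G^t$, so $L^\top PL$ is feasible for all large $N$.
But $\det(L^\top PL)>\det P=\lim\det P_N$, which contradicts the optimality of $P_N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cover}]
Take $\St=[0,1]$, $\Ac=[0,1]\cup[2,3]$ and $\Uid=[0,1]^2$.
Let $\mu$ be uniform on $\Uid$, and let $\rho_0$ and every $\T(\cdot\mid x)$ be uniform on $\St$.
Set $r(s,a)=\mathbb I\{a\ge2\}$, with one safety cost $c_1=0$ and threshold $\bar c_1=1$.
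Use Gaussian kernels and
\[
h=N^{-1/5},\quad\delta=1/N,\quad\gamma=1/2,\quad H=7,\quad\cg=2^{-7},\quad\ac=2^{-10},
\]
with $d$ satisfying~\eqref{eq:degree}.
Both assumptions hold with $\zeta=1$, and so does~\eqref{eq:budget}.
Moreover $\varepsilon_H=6/256$ and $\ek\to0$.

A policy that always acts in $[2,3]$ has value $2$, which is optimal.
Theorem~\ref{th:guardian} gives $r\le\hat g$.
By Theorem~\ref{th:value}, with probability tending to one, every feasible policy of Problem~\ref{eq:GSRL} has $V^\pi_{r,\T}\le\cg+\ek+\varepsilon_H<0.1$.

It remains to exhibit a feasible policy.
Let $\pi$ act uniformly on $[0,1]$, so that each true pair $x_t$ has law $\mu$.
In the coupling of Appendix~\ref{app:value} we have $B=\St$.
The event $\tau=t$ requires that $x_t\notin\Uh$ or that the states separate at time $t$, so
\[
\Pr(\tau=t)\le\mu(\Uid\setminus\Uh)+\int\big[\Delta(x)+\Th(\R\setminus\St\mid x)\big]\,\mathrm d\mu(x).
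\]
The first term is at most $\ac+o(1)$, and $\sup\Delta\to0$ in probability by Lemma~\ref{le:kde}.
The mass $\Th(\R\setminus\St\mid x)$ has expectation $O(h)$, because the $s_i^+$ are uniform and independent of the $x_i$.
Hence
\[
V^\pi_{\hat g,\Th}\le\frac{\E\gamma^\tau}{1-\gamma}\le4\ac+o_{\Pr}(1),
\]
which is below $\cg$ with probability tending to one.
\end{proof}

\section{Limitations}

The degree in~\eqref{eq:degree} is not optimized, and Problem~\ref{eq:GCL} has a solution only when the number of retained samples is at least $\binom{d+p}{p}$.
Lemma~\ref{le:kde} treats the transitions as independent, as the analysis in~\cite{Yan} does, although Theorem~\ref{th:guardian} needs no independence.
Our results concern the polynomial guardian and the KDE model.
They do not cover the kernel-based guardian or the nearest-neighbor model used in the sepsis experiments of~\cite{Yan}.

\end{document}
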